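\documentclass{article}
\usepackage[top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\nn}{\mathbf{n}}
\DeclareMathOperator{\arsinh}{arsinh}

\title{Self-Enforcing Preservation of Environmental Assets:\\
the Equilibrium Payoffs of Many Locations with Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much of the global externality the local authorities can remove by themselves, without taxes or transfers, in the $N$-player game of environmental assets of Augeraud, Ghilli, Gozzi and Leocata. The players use pure strategies that may depend on the past of all the assets. As in the original model, depletion rates are not capped. The discount rate is fixed, the preference and volatility parameters stay in a compact set, and the idiosyncratic volatilities are positive.

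We determine the whole set of equilibrium payoff vectors, up to an error per player that vanishes at an algebraic rate as $N\to\infty$, uniformly on bounded sets. It is described by one scalar differential equation and does not depend on the common noise. In the limit, the best equilibrium welfare lies strictly between the Mean Field Game value and the social optimum. It approaches the optimum when the idiosyncratic noise is small, and its advantage over the Mean Field Game is exponentially small when global awareness is weak. For identical locations we also identify the limit depletion rate in asymptotically best equilibria: it is a diffusion process that tends to zero almost surely.
\end{abstract}

\tableofcontents

\section{Introduction}

A tax that corrects a global environmental externality needs an authority able to levy it. When there is none, an agreement among jurisdictions holds only if each of them prefers to comply. The case for a tax therefore depends on what the best such agreement achieves.

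Our goal is to compute this in the model of Augeraud, Ghilli, Gozzi and Leocata \cite{AGGL}. There, each of $N$ locations depletes its own asset, which is subject to local and global shocks. It draws logarithmic utility from consumption, from its own asset (with weight $\theta$) and from the geometric mean of all the assets (with weight $\eta$). The authors find an equilibrium with constant depletion rates and show that it converges to the unique equilibrium of the Mean Field Game (MFG). For identical locations, its welfare loss with respect to the social planner tends to
\begin{equation}\label{eq:poa}
\frac1\rho\big(\kappa-\ln(1+\kappa)\big),\qquad \kappa=\frac{\eta}{1+\theta},
\end{equation}
where $\rho$ is the discount rate. They remove this loss with a Pigouvian tax. We ask: \emph{which part of \eqref{eq:poa} can a large number of locations recover on their own, if they remember how the assets have evolved?}

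\medskip

We first recall the related literature, which offers two opposite guesses, and then describe our results.

The first guess is that nothing can be recovered. With many players and noisy observations, one player has little influence on aggregate behaviour \cite{FLP,AS}. In MFG theory, closed-loop equilibria converge to the mean field equilibrium when the master equation has a smooth solution \cite{CDLL,CD}. Lacker \cite{Lacker} proved that, with a finite horizon, compact actions and nondegenerate idiosyncratic noise, even equilibria with memory have only (weak) mean field equilibria as limits. See \cite{LL} for common noise.

The second guess is that everything can be recovered. Folk theorems give efficiency for very patient players \cite{FLM,BF}. Cardaliaguet and Rainer \cite{CR} obtain an interval of limit payoffs, including the social optimum, in an ergodic game with a unique mean field equilibrium; see \cite{TZ} for recent work on that case. Self-enforcing climate agreements with observed emissions are studied in \cite{DR}.

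The closest work is that of Sugaya and Wolitzky \cite{SW} on repeated games with many players and individual noise. They show that cooperation is impossible when the monitoring capacity per head is much smaller than the discount rate, and they prove a folk theorem as a near converse. The game of \cite{AGGL} falls between these regimes, since the noise per head and the discount rate both stay fixed. We are not aware of an earlier computation of a nontrivial limit set of equilibrium payoffs in this intermediate regime.

\medskip

We show that the answer here lies strictly between the two guesses, and we compute it. For identical locations with idiosyncratic volatility $\mu>0$, the part of \eqref{eq:poa} recovered by the best equilibria tends to $\Gamma/\rho$, where
\[
\Gamma=\kappa\, f\Big(1+\frac1\kappa\Big),\qquad 0<\Gamma<\kappa-\ln(1+\kappa).
\]
Here, with $\sigma=(1+\theta)\mu/\sqrt\rho$, the function $f$ is the unique solution with $f''>0$ of
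\begin{equation}\label{eq:ode}
f(y)=\max_{z\ge0}\Big\{(1-y)\ln(1+z)+\frac{yz}{1+z}-\frac{\sigma^2z^2}{2f''(y)}\Big\},
\qquad f(0+)=\infty,\quad f(\infty)=0 .
\end{equation}
This follows from our main result, Theorem \ref{thm:main}, which describes asymptotically all equilibrium payoff vectors, for heterogeneous locations and with common noise.

The mechanism comes from the logarithmic utility. The net marginal cost of excessive depletion is bounded, so bounded incentives can make a player deplete arbitrarily fast. A short burst of depletion then works as a fine that the offender is willing to pay. It costs her an amount of order one and costs each other player an amount of order $1/N$. Conversely, we prove that the aggregate depletion provides almost no incentives in any equilibrium. The game thus splits into $N$ contracting problems with one agent each.

Several tools are borrowed. Describing equilibria by continuation values goes back to \cite{APS} and, in continuous time, to Sannikov \cite{San07}. Moving these values tangentially to a smooth set is the idea of \cite{FLM,BF}. Punishments in which the offender takes part come from \cite{Abreu}. Money burning is studied in \cite{GK} and deposits in \cite{Dep}, in both cases as instruments added to the game. Our one-agent problem is of the type introduced in \cite{San08}.

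Two restrictions matter. Our strategies have memory, as in \cite{Lacker,CR}, while the closed-loop strategies of \cite{AGGL} depend only on time and the current state. Also, the equilibria that we construct have bounded rates for each $N$, but the bound depends on $N$. There is thus no conflict with the convergence theorems quoted above.

\medskip

\noindent The plan is the following. Section \ref{sec:model} presents the game. Section \ref{sec:one} solves the one-agent problem. Section \ref{sec:fixed} constructs equilibria for fixed $N$. Section \ref{sec:large} contains the results for large $N$, and Section \ref{sec:concl} concludes. The proofs are collected in the Appendix.

\section{The model: a game among locations with memory}\label{sec:model}

There are $N\ge2$ locations. As in \cite{AGGL}, player $i$ chooses the depletion rate $\alpha_i$ in
\[
dQ_i=Q_i\big((\gamma_i-\alpha_i)\,dt+\mu_i\,dW^i+\nu_i\,dB\big),\qquad Q_i(0)>0,
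\]
where $B,W^1,\dots,W^N$ are independent Brownian motions. She maximizes
\[
J_i(\alpha)=\E\int_0^\infty e^{-\rho t}\ln\big(\alpha_iQ_i^{1+\theta_i}\widetilde Q^{\eta_i}\big)dt,
\qquad \widetilde Q=\Big(\prod_{j}Q_j\Big)^{1/N}.
\]
We set $J_i=-\infty$ if $\E\int_0^\infty e^{-\rho t}\alpha_j\,dt=\infty$ for some $j$. Throughout the paper $\rho>0$ is fixed and, for some $K_0$ independent of $N$,
\begin{equation}\label{eq:ass}
\theta_i,\eta_i,\mu_i\in[1/K_0,K_0],\qquad \nu_i\in[0,K_0].
\end{equation}
The letter $C$ denotes constants that depend only on $K_0$ and $\rho$. For $u\in\R^N$ we write $\bar u=\frac1N\sum_iu_i$ and $\|u\|=\frac1N\sum_i|u_i|$, while $|u|$ is the Euclidean norm.

The closed-loop equilibrium of \cite{AGGL} is $\alpha^i_{CL}=\rho/(1+\theta_i+\eta_i/N)$. We measure payoffs by the \emph{gain} over it,
\[
G_i(\alpha)=\rho\big(J_i(\alpha)-J_i(\alpha_{CL})\big),
\]
and we put
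\[
\kappa_i=\frac{\bar\eta}{1+\theta_i},\qquad \sigma_i=\frac{(1+\theta_i)\mu_i}{\sqrt\rho}.
\]
These quantities do not depend on the unit of time, so \emph{from now on $\rho=1$}. Let
\[
k_i=1+\theta_i,\qquad b_i=\eta_i/N,\qquad a_i=k_i+b_i,
\]
and let $A$ be the matrix with $A_{ii}=a_i$ and $A_{ij}=b_i$ for $j\neq i$. It is invertible, with
\begin{equation}\label{eq:Ainv}
(A^{-1}u)_i=\frac{u_i}{k_i}-\frac{b_i}{k_i}\,\frac{\sum_ju_j/k_j}{1+\sum_jb_j/k_j}.
\end{equation}
Hence $A$ and $A^{-1}$ have norm at most $C$ for $\|\cdot\|$, and all the coordinates of $A^{-1}\eta$ are positive.

\subsection{Equilibria and an incentive lemma}

Observing $Q_i$ amounts to observing $X_i(t)=\ln(Q_i(t)/Q_i(0))-(\gamma_i-\frac12\mu_i^2-\frac12\nu_i^2)t$. The state equation says that
\[
M^\alpha(t)=X(t)+\int_0^t\alpha(s)\,ds
\]
is a Brownian motion with covariance $\Sigma=\mathrm{diag}(\mu_i^2)+\nu\nu^{\top}$. We take $X$ to be the canonical process on continuous paths starting at $0$, with filtration $(\mathcal F_t)$. Under $\PP^0$ it is a Brownian motion with covariance $\Sigma$.

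\begin{definition}
A strategy is a progressively measurable functional of $X$ with values in $(0,\infty)$. A profile $\alpha$ is admissible if there is a law $\PP^\alpha$ under which $\int_0^t|\alpha|^2ds<\infty$ a.s.\ for all $t$ and $M^\alpha$ is a Brownian motion with covariance $\Sigma$. An equilibrium is an admissible profile with finite payoffs such that no unilateral deviation leading to an admissible profile is profitable. A profile is bounded if it takes values in a compact subset of $(0,\infty)^N$.
\end{definition}

We use the following standard facts (see \cite[Ch.~7]{LS} and \cite[Ch.~III]{JS}). The law $\PP^\alpha$ is unique, and $\PP^\alpha\ll\PP^0$ on each $\mathcal F_t$. Every $\PP^\alpha$-local martingale is a constant plus a stochastic integral with respect to $M^\alpha$. Bounded profiles are admissible, with $\PP^\alpha\sim\PP^0$ on each $\mathcal F_t$. In particular, we may define strategies by solving equations driven by $X$ under $\PP^0$, and these equations remain valid after any deviation.

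Since $\int_0^\infty e^{-t}\int_0^t\alpha_j\,ds\,dt=\int_0^\infty e^{-t}\alpha_j\,dt$, we have
\begin{equation}\label{eq:g}
G_i(\alpha)=\E^\alpha\!\int_0^\infty e^{-t}g_i(\alpha(t))\,dt,\qquad
g_i(\alpha)=\ln(a_i\alpha_i)+1-a_i\alpha_i-b_i\sum_{j\ne i}\Big(\alpha_j-\frac1{a_j}\Big)\le\eta_i .
\end{equation}

\begin{remark}
If the other players do not react to $X_i$, then \eqref{eq:g} shows that the only best reply is $1/a_i$. So $\alpha_{CL}$ is also the unique open-loop equilibrium. The open-loop rate $1/k_i$ given in \cite{AGGL} omits the contribution of $Q_i$ to $\widetilde Q$, which does not affect the limit in $N$.
\end{remark}

The next lemma adapts the incentive condition of \cite{San07} to unbounded actions. It concerns the system
\begin{equation}\label{eq:Y}
dY_i=\big(Y_i-g_i(\alpha)\big)dt+\sum_jZ_{ij}\,dM_j^\alpha,\qquad Z_{ii}=\frac1{\alpha_i}-a_i,\qquad i=1,\dots,N .
\end{equation}

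\begin{lemma}\label{lem:inc}
(i) In every equilibrium, the continuation gains $Y_i(t)=\E^\alpha[\int_t^\infty e^{t-s}g_i(\alpha(s))ds\,|\,\mathcal F_t]$ satisfy \eqref{eq:Y} for some $Z$.

(ii) If $\alpha$ is a bounded profile and a bounded adapted process $Y$ satisfies \eqref{eq:Y}, then $\alpha$ is an equilibrium and $G(\alpha)=Y(0)$.
\end{lemma}
\begin{proof} See Appendix. \end{proof}

The proof of (ii) also works conditionally on $\mathcal F_t$. The strategies constructed below therefore remain best replies after almost every history.

\section{An auxiliary problem for one location}\label{sec:one}

A player who divides her privately optimal rate by $1+z$ suffers the flow loss
\[
\ell(z)=\ln(1+z)-\frac z{1+z}\ge0,\qquad z>-1 .
\]
She agrees to do so only if her expected future losses, which we think of as a debt $D$, respond enough to her own asset. This suggests the following definition.

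\begin{definition}\label{def:acc}
Let $\sigma>0$. A $\sigma$-account is a pair of nonnegative progressive processes $(D,z)$, on some filtered probability space, such that
\[
dD=(D-\lambda)\,dt+dU,\qquad d\langle U\rangle=v\,dt,\qquad \lambda\ge\ell(z),\qquad v\ge\sigma^2z^2,
\]
where $U$ is a continuous local martingale. Its value is $\E\int_0^\infty e^{-t}\ln(1+z)\,dt$. We denote by $F_\sigma(d)$ the supremum of the values of the $\sigma$-accounts with $D(0)=d$.
\end{definition}

\begin{thm}\label{thm:one}
(i) Problem \eqref{eq:ode} has exactly one solution $f_\sigma\in C^2(0,\infty)$ with $f_\sigma''>0$, and
\[
F_\sigma(d)=\inf_{y>0}\{f_\sigma(y)+yd\}.
\]
On $(0,\infty)$ the function $F=F_\sigma$ is smooth, with $F'>0>F''$, $F(0+)=F(0)=0$ and $F'(0+)=\infty$. It solves
\begin{equation}\label{eq:hjb}
F(d)=\max_{z\ge0}\Big\{\ln(1+z)+(d-\ell(z))F'(d)+\tfrac12\sigma^2z^2F''(d)\Big\},
\end{equation}
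and the maximizer $z_\sigma(d)$ is unique, positive, nondegenerate and smooth in $d$.

(ii) We have $F_\sigma(d)\le1+d$, and $\frac{\sigma}{\sigma'}F_\sigma\le F_{\sigma'}\le F_\sigma$ for $\sigma'\ge\sigma$. With $c=\sqrt2\,\sigma$, the value of an account starting at $d$ is at most
\[
\widehat F_\sigma(d)=\arsinh(d/c)+(d/c)\arsinh(c/d).
\]
This last bound holds even if the condition $\lambda\ge\ell(z)$ is weakened to $\lambda\ge0$.

(iii) Let $L\ge2$ and $T=\ln L$. Define the \emph{stopped account} of level $L$ by
\[
dD=(D-\ell(z))\,dt-\sigma z\,dW,\qquad D(0)=d,\qquad z=z_\sigma(D)\mathbf 1_{\{t<\tau\wedge T\}},
\]
where $W$ is a Brownian motion and $\tau=\inf\{t\ge0:D(t)\notin(1/L,L)\}$. Its value is at least $F_\sigma(d)-C'(1+d)L^{-1}\ln L$, where $C'$ depends only on a positive lower bound for $\sigma$.
\end{thm}
\begin{proof} See Appendix. \end{proof}

The welfare produced by one location will turn out to be
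\begin{equation}\label{eq:Gamma}
\Gamma(\kappa,\sigma)=\max_{d\ge0}\big\{\kappa F_\sigma(d)-(1+\kappa)d\big\}=\kappa f_\sigma\Big(1+\frac1\kappa\Big).
\end{equation}

\begin{proposition}\label{prop:Gamma}
The function $\Gamma$ is increasing in $\kappa>0$ and nonincreasing in $\sigma>0$, and
\[
0<\Gamma(\kappa,\sigma)<\kappa-\ln(1+\kappa),\qquad
\Gamma(\kappa,\sigma)\le\kappa\ln\coth\frac{\sigma(1+\kappa)}{\sqrt2\,\kappa}.
\]
For fixed $\kappa$, $\Gamma\to\kappa-\ln(1+\kappa)$ as $\sigma\to0$. For fixed $\sigma$, there is $c_\sigma>0$ such that $\Gamma\sim c_\sigma\,\kappa\, e^{-\sqrt2\sigma/\kappa}$ as $\kappa\to0$.
\end{proposition}
\begin{proof} See Appendix. \end{proof}

The positivity of $\Gamma$ reflects the fact that $F_\sigma'(0+)=\infty$. A small debt grows with interest and can provide incentives for a long time, so the restraint it buys is large compared with its present cost.

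\section{Self-enforcing fines for fixed $N$}\label{sec:fixed}

If each player $j$ destroyed at once an amount $m_j$ of her log-asset, the gain vector would be $-Am$. The first result says that these vectors can be enforced exactly, in spite of the noise. Let $\mathcal C=\{-Am:m\in(0,\infty)^N\}$, an open cone.

\begin{proposition}\label{prop:fines}
Let $T\ge0$ and let $Y(T)$ be $\mathcal F_T$-measurable with values in a compact subset of $\mathcal C$. Then there are a bounded profile and a bounded solution of \eqref{eq:Y} on $[T,\infty)$ with this initial value. In particular, every point of $\mathcal C$ is the gain vector of a bounded equilibrium.
\end{proposition}
\begin{proof} See Appendix. \end{proof}

We now let the players run stopped accounts until time $T$, and then pay their debts as fines. A group $I$ of players, possibly empty, is kept as a benchmark for the common shock.

\begin{lemma}\label{lem:constr}
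Let $I\subset\{1,\dots,N\}$, $d\in[0,\infty)^N$, $L\ge2$ and $x>0$. For $j\notin I$ choose real constants $c_{ji}$, and let $s_j^2$ be the variance rate of
\[
S_j=M^\alpha_j-\sum_{i\in I}c_{ji}M^\alpha_i .
\]
Let $\phi_j$ be the value of the stopped $a_js_j$-account of level $L$ starting at $d_j$. Put $\phi_j=0$ for $j\in I$. Then there is a bounded equilibrium with
\[
G_i=-d_i+b_i\sum_{j\ne i}\frac{\phi_j-d_j}{a_j}-x\eta_i+r_i,\qquad \|r\|\le C(L+\bar d)\frac{|I|}N .
\]
\end{lemma}
\begin{proof} See Appendix. \end{proof}

\begin{proposition}\label{prop:pareto}
For every $N\ge2$ and all parameters satisfying \eqref{eq:ass}, there is a bounded equilibrium that every player strictly prefers to $\alpha_{CL}$.
\end{proposition}
\begin{proof} See Appendix. \end{proof}

No patience and no smallness of the noise is required for this improvement. On the other hand, since $\mathcal C$ is a cone, there are also arbitrarily bad equilibria.

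\section{The equilibria for large $N$}\label{sec:large}

\subsection{The set of equilibrium payoffs}

For $d\in[0,\infty)^N$ define
\[
\Xi(d)=\frac1N\sum_{j=1}^N\frac{F_{\sigma_j}(d_j)-d_j}{1+\theta_j},
\qquad
\mathcal L_N=\Big\{(\eta_i\xi-d_i)_{i\le N}\ :\ d\in[0,\infty)^N,\ \xi\le\Xi(d)\Big\}.
\]
Here $d_i$ is the private sacrifice of location $i$ and $\xi$ is the improvement of the global index. The constraint says how much improvement the sacrifices can buy.

\begin{thm}\label{thm:main}
Assume \eqref{eq:ass}.

(a) For every equilibrium $\alpha$ there is $u\in\mathcal L_N$ such that
\[
\|G(\alpha)-u\|\le C\big(1+\|G(\alpha)\|\big)N^{-1/2}\ln N .
\]

(b) For every $u\in\mathcal L_N$ there is a bounded equilibrium $\alpha$ such that
\[
\|G(\alpha)-u\|\le C\big(1+\|u\|\big)N^{-1/3}\ln N .
\]
If all the $\nu_i$ vanish, $N^{-1/3}$ can be replaced by $N^{-1}$.
\end{thm}
\begin{proof} See Appendix. \end{proof}

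The equilibria in (b) are exact. Part (a) requires no bound on the strategies and no symmetry. The set $\mathcal L_N$ does not involve the $\nu_i$, because a vanishing fraction of the locations is enough to measure the global shock.

\subsection{Comparison with the Mean Field Game and the social planner}

\begin{thm}\label{thm:welfare}
Assume \eqref{eq:ass}. Let $G_N^*$ be the supremum of the average gain $\bar G(\alpha)$ over all equilibria. Then
\[
-C\,\frac{\ln N}{N^{1/3}}\le G_N^*-\frac1N\sum_{i=1}^N\Gamma(\kappa_i,\sigma_i)\le C\,\frac{\ln N}{N^{1/2}} .
\]
For identical locations with parameters independent of $N$, the finite limits of the average gain along sequences of equilibria form exactly the half-line $(-\infty,\Gamma(\kappa,\sigma)]$.
\end{thm}
\begin{proof} See Appendix. \end{proof}

For identical locations, the MFG corresponds to the limit gain $0$, and the planner to $\kappa-\ln(1+\kappa)$. In the original units, the advantage of the social optimum over the best self-enforcing agreements thus tends to
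\[
\frac1\rho\big(\kappa-\ln(1+\kappa)-\Gamma(\kappa,\sigma)\big)>0 .
\]
So there is always room for a policy such as the Pigouvian tax. The room depends on the local volatility $\mu$, which appears neither in \eqref{eq:poa} nor in the tax of \cite{AGGL}, and it vanishes as $\mu\to0$. When awareness is weak, the loss \eqref{eq:poa} is of order $\eta^2$, while the players can recover only an amount of order
\[
\eta\,\exp\Big(-\sqrt{2/\rho}\;\frac{(1+\theta)^2\mu}{\eta}\Big).
\]

\subsection{The depletion rates in the best equilibria}

Consider identical locations with parameters independent of $N$, and write $k=1+\theta$. Let $d^*=-f_\sigma'(1+1/\kappa)$ be the maximizer in \eqref{eq:Gamma}, and set
\begin{equation}\label{eq:Dstar}
dD^*=\big(D^*-\ell(z_\sigma(D^*))\big)dt-\sigma z_\sigma(D^*)\,dW,\quad D^*(0)=d^*,\qquad
\alpha^*=\frac1{k\,(1+z_\sigma(D^*))}.
\end{equation}

\begin{thm}\label{thm:rates}
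(i) Equation \eqref{eq:Dstar} has a unique global solution in $(0,\infty)$. The rate $\alpha^*$ is always below the MFG rate $1/k$, and $\alpha^*(t)\to0$ a.s.\ as $t\to\infty$.

(ii) Let $\alpha^N$ be any equilibria with $\bar G(\alpha^N)\to\Gamma(\kappa,\sigma)$. Then the depletion rate of a player drawn uniformly and independently converges in law to $\alpha^*$, for the topology of convergence in measure on $([0,\infty),e^{-t}dt)$.
\end{thm}
\begin{proof} See Appendix. \end{proof}

If we let first $N$ and then $t$ tend to infinity, a typical location therefore depletes at a lower rate than the planner would choose. This is a counterpart of the immiseration found in optimal dynamic contracts \cite{TW,AL}, and it has the same martingale explanation. The topology in (ii) does not detect very short or very late bursts of depletion. Their cost is included in the payoffs of Theorems \ref{thm:main} and \ref{thm:welfare}.

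\section{Conclusion}\label{sec:concl}

For the game of \cite{AGGL} with memory and positive idiosyncratic noise, we have determined the equilibrium payoffs of a large number of locations. Self-enforcement recovers a definite part of the welfare loss, and never all of it. This part is computed from equation \eqref{eq:ode}.

Two questions remain open here. We do not know which part of $\mathcal L_N$ can be approached by strategies without memory, and we do not claim that the rates in Theorem \ref{thm:main} are optimal.

\section*{Appendix}

We write $M$ for $M^\alpha$ when the profile is clear, and $e_i$ for the coordinate vectors.

\subsection*{Proof of Lemma \ref{lem:inc}}

(i) The variable $\Pi=\int_0^\infty e^{-t}g_i(\alpha)dt$ is integrable, because $g_i$ is bounded above and $G_i$ is finite. Write its martingale as
\[
\Pi(t)=\E^\alpha[\Pi\,|\,\mathcal F_t]=G_i+\int_0^te^{-s}\sum_jZ_{ij}\,dM_j .
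\]
This gives the dynamics in \eqref{eq:Y}. To identify $Z_{ii}$, let
\[
\varphi=\mathrm{sign}(1-a_i\alpha_i-\alpha_iZ_{ii}),\qquad V=\int_0^\cdot\varphi\,\alpha_i\,(\Sigma^{-1}e_i)\cdot dM ,
\]
so that $d\langle V,M_j\rangle=\delta_{ij}\varphi\alpha_i\,dt$. Let $\tau_n$ be the first time at which $t+|V(t)|+|\Pi(t)|+\int_0^t|\alpha|^2ds\ge n$.

For $|\varepsilon|<1$, let player $i$ deviate to $\alpha_i(1+\varepsilon\varphi\mathbf 1_{[0,\tau_n]})$. By Girsanov's theorem the new profile is admissible. Its law has the bounded density $\mathcal E_\varepsilon=\exp(-\varepsilon V(\tau_n)-\frac12\varepsilon^2\langle V\rangle_{\tau_n})$ with respect to $\PP^\alpha$. The gain of player $i$ becomes
\[
\E^\alpha\Big[\mathcal E_\varepsilon\Big(\Pi+\int_0^{\tau_n}e^{-t}\big(\ln(1+\varepsilon\varphi)-\varepsilon\varphi a_i\alpha_i\big)dt\Big)\Big].
\]
This is differentiable in $\varepsilon$ and maximal at $0$. Since $V$ and $\Pi(\cdot)$ are bounded up to $\tau_n$,
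\[
\E^\alpha[V(\tau_n)\Pi]=\E^\alpha[V(\tau_n)\Pi(\tau_n)]=\E^\alpha\int_0^{\tau_n}e^{-t}\varphi\alpha_iZ_{ii}\,dt .
\]
The derivative at $0$ is therefore $\E^\alpha\int_0^{\tau_n}e^{-t}|1-a_i\alpha_i-\alpha_iZ_{ii}|\,dt$. It vanishes for every $n$, and $\tau_n\uparrow\infty$.

(ii) Let $\alpha'$ be an admissible profile that differs from $\alpha$ only in coordinate $i$. Then $dM^\alpha=dM^{\alpha'}+(\alpha_i-\alpha_i')e_i\,dt$. Under $\PP^{\alpha'}$, the process $e^{-t}Y_i+\int_0^te^{-s}g_i(\alpha')ds$ has drift
\[
e^{-t}\big(g_i(\alpha')-g_i(\alpha)+Z_{ii}(\alpha_i-\alpha_i')\big)
=e^{-t}\Big(\ln\frac{\alpha_i'}{\alpha_i}+1-\frac{\alpha_i'}{\alpha_i}\Big)\le0 .
\]
Take expectations along a localizing sequence. Since $Y_i$ is bounded and $\eta_i-g_i\ge0$, monotone convergence gives $G_i(\alpha')\le Y_i(0)$, with equality for $\alpha'=\alpha$. \qed

\subsection*{Proof of Theorem \ref{thm:one}}

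\emph{Step 1: the Hamiltonian.} For $y\ge0$ and $p>0$ let
\[
\mathcal H(y,p)=\max_{z\ge0}\Big\{\ln(1+z)-y\ell(z)-\frac{\sigma^2z^2}{2p}\Big\},
\]
so that \eqref{eq:ode} reads $f=\mathcal H(y,f'')$. The $z$-derivative of the expression in braces is
\[
\frac z{(1+z)^2}\Big[\frac1z+1-y-\frac{\sigma^2(1+z)^2}p\Big].
\]
The square bracket has negative derivative and goes from $+\infty$ to $-\infty$. The maximizer is therefore unique, positive, nondegenerate and smooth in $(y,p)$. Hence $\mathcal H$ is smooth and $\partial_p\mathcal H>0$.

As $p$ goes from $0$ to $\infty$, $\mathcal H(y,p)$ increases from $0$ to $h(y)=\sup_{z\ge0}\{\ln(1+z)-y\ell(z)\}$. We have $h=\infty$ on $[0,1)$, $h(1)=1$, and for $y>1$
\[
h(y)=1-(y-1)\ln\frac y{y-1},\qquad h''(y)=\frac1{y^2(y-1)},\qquad h'(1+)=-\infty .
\]
For $0<u<h(y)$ let $\Psi(y,u)$ be the solution $p$ of $\mathcal H(y,p)=u$, and let $\Psi(y,0)=0$. From $z-z^2/2\le\ln(1+z)\le z$ and $0\le\ell(z)\le z^2/2$ for $z\ge0$ we get
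\begin{equation}\label{eq:Psi}
2\sigma^2u\le\Psi(y,u)\le\frac{2\sigma^2u}{1-2(1+y)u}\qquad\text{if }2(1+y)u<1 .
\end{equation}
Thus $\Psi$ is continuous, increasing in $u$, and smooth where $u>0$. We have to solve $f''=\Psi(y,f)$.

\smallskip
\emph{Step 2: a barrier.} For $P>0$, the inequality $(1+z)^2\le(1+P)(1+z^2/P)$ gives $\ln(1+z)\le\frac12\ln(1+P)+z^2/(2P)$. Hence $\mathcal H(0,p)\le\frac12\ln(1+p/\sigma^2)$. The function
\[
\widehat f(y)=\ln\coth(\sigma y/\sqrt2)
\]
satisfies $\widehat f''=\sigma^2\sinh(2\widehat f)\le\sigma^2(e^{2\widehat f}-1)$. Therefore
\begin{equation}\label{eq:super}
\mathcal H(y,\widehat f'')\le\mathcal H(0,\widehat f'')\le\widehat f .
\end{equation}

We need a barrier that also stays below $h$. Choose $y_0>1$ with $|h'(y_0)|>4\widehat f(1/2)$. On $[y_0,\infty)$ the ratio $\mathcal H(y,h''(y))/h(y)$ is continuous and smaller than $1$. It tends to $0$ at infinity, since $\mathcal H(y,h'')\le h''/(2\sigma^2)$ and $h(y)\sim1/(2y)$. So it is bounded by some $q\in[1/2,1)$.

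Let $\psi=qh$ on $[y_0,\infty)$, continued to the left by its tangent line. Then $0<\psi<h$, $\psi''\le\Psi(y,\psi)$ and $\psi(1/2)>\widehat f(1/2)$. Put $\beta=\widehat f$ on $(0,1/2]$ and $\beta=\min(\widehat f,\psi)$ on $[1/2,\infty)$. This function is continuous, and $0<\beta<h$. Taking a minimum only adds concave corners, so $\beta''\le\Psi(y,\beta)$ in the sense of distributions.

\smallskip
\emph{Step 3: existence.} With $\beta(0)=\infty$, the function $\Psi(y,\min\{u^+,\beta(y),n\})$ is bounded and continuous on $[0,n]\times\R$. Schauder's theorem gives a solution of
\[
f_n''=\Psi\big(y,\min\{f_n^+,\beta,n\}\big),\qquad f_n(0)=n,\quad f_n(n)=0 .
\]
It is convex, so $f_n\le n$. It is affine where it is negative, so $f_n\ge0$. On a component of $\{f_n>\beta\}$, the difference $f_n-\beta$ would be convex and vanish at the endpoints, which is impossible. Hence $f_n\le\beta$ and $f_n''=\Psi(y,f_n)$. The same convexity argument gives $f_n\le f_{n+1}$.

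Since $0\le f_n''\le\Psi(y,\beta)$, the sequence increases, locally in $C^2$, to a solution $f\le\beta$ of $f''=\Psi(y,f)$. We have $f(\infty)=0$, and $f(0+)\ge n$ for all $n$. At a zero of $f$ we would have $f'=0$, and \eqref{eq:Psi} with Gronwall's lemma would give $f=0$ nearby. The set of zeros is thus open and closed, hence empty. So $f$ is positive and smooth, $f''>0$, and
\begin{equation}\label{eq:fb}
0<f<h,\qquad f\le\widehat f .
\end{equation}

\smallskip
\emph{Step 4: verification.} Let $f$ be any $C^2$ solution of \eqref{eq:ode} with $f''>0$. It is smooth, and $-f'$ is a decreasing diffeomorphism of $(0,\infty)$. Put $F(d)=\inf_y\{f(y)+yd\}$. At $d=-f'(y)$ we have
\[
F'(d)=y,\qquad F''(d)=-1/f''(y),\qquad F(d)-dF'(d)=f(y).
\]
So $F$ solves \eqref{eq:hjb}, has the properties listed in (i), and $F(L)/L\to0$ as $L\to\infty$.

Take an account starting at $d$, and let $\varepsilon>0$. The process $D^\varepsilon=D+\varepsilon e^t$ is positive and satisfies the same equation as $D$. By It\^o's formula, $e^{-t}F(D^\varepsilon)+\int_0^te^{-s}\ln(1+z)ds$ has drift $-e^{-t}\Delta$, where
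\begin{multline}\label{eq:Delta}
\Delta=\Big[F-\ln(1+z)-(D^\varepsilon-\ell(z))F'-\tfrac12\sigma^2z^2F''\Big]\\
+F'\,(\lambda-\ell(z))+\tfrac12|F''|\,(v-\sigma^2z^2).
\end{multline}
Here $F,F',F''$ are evaluated at $D^\varepsilon$, and the three terms are nonnegative. Since $F\ge0$, localization yields
\begin{equation}\label{eq:ver}
\E\int_0^\infty e^{-t}\big(\ln(1+z)+\Delta\big)dt\le F(d+\varepsilon).
\end{equation}
Hence $F_\sigma\le F$.

The stopped account is well defined, since its coefficients are Lipschitz on $[1/L,L]$. By It\^o's formula and \eqref{eq:hjb}, its value is $F(d)-\E[e^{-\tau\wedge T}F(D(\tau\wedge T))]$. Moreover $\E[e^{-\tau\wedge T}D(\tau\wedge T)]\le d$, and $F(d')\le d'F(L)/L$ for $d'\ge L$. Distinguishing whether $D(\tau\wedge T)$ is at most $1/L$, at least $L$, or in between (in which case $\tau>T$), we obtain
\begin{equation}\label{eq:loss}
\E\big[e^{-\tau\wedge T}F(D(\tau\wedge T))\big]\le F(1/L)+(1+d)F(L)/L .
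\end{equation}
The right-hand side tends to $0$. So $F=F_\sigma$, and $f(y)=\max_d\{F_\sigma(d)-yd\}$ is unique. This proves (i).

\smallskip
\emph{Step 5: the bounds.} By \eqref{eq:fb}, $F_\sigma(d)\le f(1)+d\le1+d$. Let $\sigma'\ge\sigma$. Every $\sigma'$-account is a $\sigma$-account. If $(D,z)$ is a $\sigma$-account, then $(D,z\sigma/\sigma')$ is a $\sigma'$-account, and by concavity of the logarithm it keeps at least the fraction $\sigma/\sigma'$ of the value.

Since $\widehat f'(y)=-c/\sinh(cy)$ and $\sinh\widehat f(y)=1/\sinh(cy)$, we have $\widehat F_\sigma(d)=\inf_y\{\widehat f(y)+yd\}$. By \eqref{eq:super},
\[
\widehat F_\sigma\ge\ln(1+z)+d\,\widehat F_\sigma'+\tfrac12\sigma^2z^2\widehat F_\sigma''\qquad\text{for all }z\ge0 .
\]
The proof of \eqref{eq:ver} then applies to $\widehat F_\sigma$, with $\lambda\ge0$ in place of $\lambda\ge\ell(z)$. This proves (ii). Inserting $F\le\widehat F_\sigma$ in \eqref{eq:loss} gives (iii). \qed

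\subsection*{Proof of Proposition \ref{prop:Gamma}}

Monotonicity in $\kappa$ holds because $f_\sigma$ is positive and decreasing. Monotonicity in $\sigma$ follows from Theorem \ref{thm:one}(ii). The inequalities follow from \eqref{eq:fb}, since $\kappa h(1+1/\kappa)=\kappa-\ln(1+\kappa)$.

For the limit $\sigma\to0$, let $\delta>0$. Consider $dD=(D-\ell(z))dt-\sigma z\,dW$ with $D(0)=\ell(\kappa)+\delta$. Take $z=\kappa$ until $D$ reaches $\ell(\kappa)$, and $z=0$ afterwards. Before that time,
\[
e^{-t}\big(D(t)-\ell(\kappa)\big)=\delta-\sigma\kappa\int_0^te^{-s}dW .
\]
So the level is never reached, with a probability that tends to $1$ as $\sigma\to0$. Hence
\[
\liminf_{\sigma\to0}\Gamma\ge\kappa\ln(1+\kappa)-(1+\kappa)(\ell(\kappa)+\delta)=\kappa-\ln(1+\kappa)-(1+\kappa)\delta ,
\]
and $\delta$ is arbitrary.

Finally, \eqref{eq:Psi} and \eqref{eq:fb} give $f_\sigma''=(2\sigma^2+\epsilon(y))f_\sigma$ with $\epsilon(y)=O(ye^{-\sqrt2\sigma y})$ at infinity. When $\epsilon$ is continuous and integrable at infinity, this linear equation has a basis of solutions asymptotic to $e^{\pm\sqrt2\sigma y}$ \cite[Ch.~XI, \S9]{Hartman}. As $f_\sigma$ is positive and bounded at infinity, it is asymptotic to a positive multiple of $e^{-\sqrt2\sigma y}$. Now use \eqref{eq:Gamma}. \qed

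\subsection*{Proof of Proposition \ref{prop:fines}}

Cover the compact set with finitely many closed Euclidean balls contained in $\mathcal C$, and choose measurably one that contains $Y(T)$. It is enough to keep $Y$ in this ball $\mathbb B$. Let $y_0$ be its centre and $r$ its radius, and put
\[
\nn(y)=\frac{y-y_0}{|y-y_0|},\qquad \mathcal U=\{y\in\partial\mathbb B:\ \nn(y)\cdot y\ge0\}.
\]

Let $y=-Am\in\mathcal U$ and $\nn=\nn(y)$. Then $(A^\top\nn)\cdot m\le0$, $A^\top\nn\ne0$, and all the $m_j$ are positive. So $(A^\top\nn)_j<0$ for some $j$. We may also require $\nn_j^2<1$. Indeed, if $\nn_j^2=1$ then $\nn=-e_j$, because $A$ has positive entries, and in that case any other index works. By compactness there are $\delta\in(0,r/2)$ and a Borel choice $j=j(y)$ on $\mathcal U$ such that
\[
(A^\top\nn(y'))_j\le-\delta,\qquad 1-\nn_j(y')^2\ge\delta\qquad\text{whenever }|y'-y|\le\delta .
\]
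We alternate two phases, using a large constant $\Lambda$.

\emph{Rest.} Everyone plays $\alpha_{CL}$ and $Z=0$, so that \eqref{eq:Y} reads $dY=Y\,dt$. The phase ends when $Y\in\mathcal U$. The ray through $Y$ meets $\mathbb B$ in a segment whose far end belongs to $\mathcal U$, so $Y$ stays in $\mathbb B$.

\emph{Burst.} Starting from $y\in\mathcal U$, player $j=j(y)$ uses $\alpha_j=1/a_j+\Lambda$ and the others play $\alpha_{CL}$. Then $g(\alpha)=\ln(1+a_j\Lambda)e_j-\Lambda Ae_j$. Until $|Y-y|=\delta$ we solve
\[
dY=(Y-g(\alpha))\,dt+\Big(\frac1{\alpha_j}-a_j\Big)\pi(Y)\,(dX_j+\alpha_j\,dt),\qquad
\pi=\frac{e_j-\nn_j\nn}{1-\nn_j^2}.
\]
The coefficients are Lipschitz in this region. Since $\pi_j=1$, system \eqref{eq:Y} holds. We also have $\pi\cdot\nn=0$, $|\pi|^2\le1/\delta$, $|Y-y_0|\ge r/2$, and $|1/\alpha_j-a_j|\le a_j$ for every $\Lambda$. By It\^o's formula, $|Y-y_0|$ is absolutely continuous and
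\[
\frac d{dt}|Y-y_0|\le|y_0|+2r+\ln(1+a_j\Lambda)-\delta\Lambda+\frac{a_j^2\Sigma_{jj}}{\delta r}.
\]
Fix $\Lambda$ so large that this is negative for all $j$. Then $Y$ stays in $\mathbb B$.

Under $\PP^0$, the process obtained by concatenation has bounded drift and diffusion coefficients. It would therefore converge at a finite accumulation time of the phases. This is impossible, because each completed burst moves it by $\delta$. So $Y$ and the bounded profile $\alpha$ are defined on $[T,\infty)$. The last assertion follows from Lemma \ref{lem:inc}(ii) with $T=0$. \qed

\subsection*{Proof of Lemma \ref{lem:constr}}

\emph{The strategies.} Let $T=\ln L$. On $[0,T]$ we set
\[
\alpha_j=\frac1{a_j(1+z_j)} .
\]
For $j\in I$ we take $z_j=0$ and $D_j(t)=e^td_j$. For $j\notin I$, $(D_j,z_j)$ is the stopped $a_js_j$-account driven by $S_j/s_j$, that is,
\[
dD_j=(D_j-\ell(z_j))\,dt-a_jz_j\,dS_j,\qquad
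dS_j=dX_j+\alpha_j\,dt-\sum_{i\in I}c_{ji}\Big(dX_i+\frac{dt}{a_i}\Big).
\]
Until the account is stopped, this is an equation driven by $X$ with Lipschitz coefficients. It therefore defines bounded strategies on $[0,T]$. Under $\PP^\alpha$, the process $S_j/s_j$ is a standard Brownian motion, and by pathwise uniqueness $D_j$ is a functional of $S_j$ alone. Put
\[
H_j=\int_0^Te^{-t}\Big(\alpha_j-\frac1{a_j}\Big)dt+\frac{e^{-T}D_j(T)}{a_j},\qquad H=\sum_{j\notin I}H_j .
\]
We have $|H_j|\le L+d_j$, so $|H|\le K:=N(L+\bar d)$. For $j\in I$, $H_j=d_j/a_j$ is a constant. For $j\notin I$, $H_j$ is a constant plus a stochastic integral with respect to $S_j$. Since $\alpha_j-1/a_j=(\ell(z_j)-\ln(1+z_j))/a_j$, in both cases
\begin{equation}\label{eq:EH}
\E^\alpha H_j=(d_j-\phi_j)/a_j .
\end{equation}

Let $w=A^{-1}(b_i\mathbf 1_{\{i\in I\}})_i$ and $w'=(|w_j|)_j$. Define the discounted fines
\[
m_j=\frac{e^{-T}D_j(T)}{a_j}+\big(K|w_j|-Hw_j\big)+x\,(A^{-1}\eta)_j .
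\]
The middle term will make the members of $I$ indifferent to their influence on the other accounts. The first two terms are nonnegative and bounded, and the third is a positive constant. So $Y(T):=-e^TAm$ takes values in a compact subset of $\mathcal C$. After time $T$ we use the profile and the process $Y$ of Proposition \ref{prop:fines}.

\smallskip
\emph{The incentives.} On $[0,T]$ we have $g_i(\alpha)=-\ell(z_i)-b_i\sum_{j\ne i}(\alpha_j-1/a_j)$. Let $\Pi_i=\int_0^Te^{-t}g_i(\alpha)dt-(Am)_i$. The equation for $D_i$ gives
\begin{equation}\label{eq:Pi}
\Pi_i=-d_i+\int_0^Te^{-t}a_iz_i\,dS_i-b_i\sum_{j\ne i}H_j+\mathbf 1_{\{i\in I\}}b_iH-K(Aw')_i-x\eta_i ,
\end{equation}
where the integral is absent for $i\in I$. For $t\le T$ define
\[
e^{-t}Y_i(t)=\E^\alpha[\Pi_i\,|\,\mathcal F_t]-\int_0^te^{-s}g_i(\alpha)\,ds .
\]
This process is bounded, has the prescribed value at $T$, and follows the dynamics in \eqref{eq:Y}. It remains to check $Z_{ii}$.

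If $i\in I$, the random terms in \eqref{eq:Pi} cancel, so $Z_{ii}=0=1/\alpha_i-a_i$. If $i\notin I$, then $M_i$ enters $S_i$ with coefficient $1$ and enters no other $S_j$. So $Z_{ii}=a_iz_i=1/\alpha_i-a_i$.

By Lemma \ref{lem:inc}(ii), $\alpha$ is an equilibrium with $G_i=\E^\alpha\Pi_i$. Using \eqref{eq:EH}, we get the stated formula with $r_i=\mathbf 1_{\{i\in I\}}b_i\E^\alpha H-K(Aw')_i$. By \eqref{eq:Ainv}, $\|w\|\le C|I|/N^2$. Hence $\|r\|\le CK|I|/N^2$. \qed

\subsection*{Proof of Proposition \ref{prop:pareto}}

Apply Lemma \ref{lem:constr} with $I=\emptyset$ and $d_j=\delta$ for all $j$. As $L\to\infty$ and $x\to0$, the gain of player $i$ tends to
\[
-\delta+b_i\sum_{j\ne i}\frac{F_{a_js_j}(\delta)-\delta}{a_j}.
\]
Since $F_\sigma(\delta)/\delta\to\infty$ as $\delta\to0$, this is positive for all $i$ when $\delta$ is small. \qed

\subsection*{Proof of Theorem \ref{thm:main}}

\emph{Part (a).} Let $\alpha$ be an equilibrium, write $\E=\E^\alpha$, and put $z_i=1/(k_i\alpha_i)-1>-1$. Then $k_i\alpha_i-\ln(k_i\alpha_i)=1+\ell(z_i)$, and \eqref{eq:g} becomes
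\[
g_i(\alpha)=-\ell(z_i)+\frac{\eta_i}N\sum_j\Big(\frac1{k_j}-\alpha_j\Big)+r_i
\]
for a constant $r_i$. Evaluating at $\alpha_{CL}$ shows that $|r_i|\le C/N$. Since the payoffs are finite, we can define the nonnegative processes
\[
D_i(t)=\E\Big[\int_t^\infty e^{t-s}\ell(z_i)\,ds\,\Big|\,\mathcal F_t\Big],\qquad
R(t)=\E\Big[\int_t^\infty e^{t-s}\bar\alpha\,ds\,\Big|\,\mathcal F_t\Big].
\]
Let $d_i=D_i(0)$. Using $1/k_j-\alpha_j=(\ln(1+z_j)-\ell(z_j))/k_j$, we obtain
\begin{equation}\label{eq:dec}
G_i=\eta_i\xi-d_i+r_i,\qquad
\xi=\frac1N\sum_j\frac1{k_j}\Big(\E\int_0^\infty e^{-t}\ln(1+z_j)\,dt-d_j\Big).
\end{equation}
As $1/k_j-\alpha_j\le1$, we have $\xi\le1$, and so $\bar d\le\|G\|+C$. From $\ln s\le s/2$ we get $\alpha_i\le2(1+\ell(z_i))$, and so $R(0)\le2(1+\bar d)$.

By martingale representation,
\[
dD_i=(D_i-\ell(z_i))\,dt-\zeta_i\cdot dM,\qquad dR=(R-\bar\alpha)\,dt-\chi\cdot dM
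\]
for some $\R^N$-valued processes $\zeta_i$ and $\chi$. The continuation gain $Y_i$ equals $-D_i-\eta_iR$ plus a constant. Lemma \ref{lem:inc}(i) therefore gives
\[
k_iz_i-b_i=\zeta_{ii}+\eta_i\chi_i .
\]
We remove from $z_i$ the part that could be due to the aggregate $R$, by setting
\[
\omega_i=\frac{\eta_i}{k_i}\Big(|\chi_i|+\frac1N\Big),\qquad \tilde z_i=(z_i-\omega_i)^+ .
\]
Then $\tilde z_i\le z_i^+$ and $k_i\tilde z_i\le|\zeta_{ii}|$. Hence
\[
\ell(\tilde z_i)\le\ell(z_i),\qquad \sigma_i^2\tilde z_i^2\le\mu_i^2\zeta_{ii}^2\le\zeta_i^\top\Sigma\zeta_i .
\]
So $(D_i,\tilde z_i)$ is a $\sigma_i$-account, and its value is at most $F_{\sigma_i}(d_i)$. Moreover,
\begin{equation}\label{eq:split}
\ln(1+z_i)\le\ln(1+\tilde z_i)+\ln(1+\omega_i).
\end{equation}

We now show that the $\omega_i$ are small on average. By concavity and the Cauchy--Schwarz inequality,
\[
\frac1N\sum_i\ln(1+\omega_i)\le\frac CN+C\ln\Big(1+\frac{|\chi|}{\sqrt N}\Big).
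\]
Let $\mu_0=\min_i\mu_i$, so that $\chi^\top\Sigma\chi\ge\mu_0^2|\chi|^2$. The pair $(R/\sqrt N,|\chi|/\sqrt N)$ is then a $\mu_0$-account in the weakened sense of Theorem \ref{thm:one}(ii). Its value is at most
\[
\widehat F_{\mu_0}\big(R(0)/\sqrt N\big)\le(1+R(0))\,\widehat F_{\mu_0}(N^{-1/2}),
\]
because $\widehat F_{\mu_0}$ is increasing, concave and nonnegative. It follows that
\begin{equation}\label{eq:omega}
\frac1N\sum_i\E\int_0^\infty e^{-t}\ln(1+\omega_i)\,dt\le C(1+\bar d)\frac{\ln N}{\sqrt N}.
\end{equation}
Combining \eqref{eq:dec}, \eqref{eq:split} and \eqref{eq:omega}, we get $\xi\le\Xi(d)+C(1+\bar d)N^{-1/2}\ln N$. The vector $u=\min\{\xi,\Xi(d)\}\,\eta-d$ satisfies (a).

\medskip
\emph{Part (b).} Let $u=\xi\eta-d$ with $\xi\le\Xi(d)$. By Theorem \ref{thm:one}(ii), $\Xi\le1$, so $\bar d\le\|u\|+C$. Take
\[
n=\lfloor N^{1/3}\rfloor,\qquad L=2N^{1/3},\qquad x=\Xi(d)-\xi+1/N .
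\]
Let $I$ consist of $n$ players with the largest $\nu_i$. For $j\notin I$ and $i\in I$ put $c_{ji}=\nu_j/\sum_{l\in I}\nu_l$, with $0/0=0$. Then $c_{ji}\le1/n$, and the common noise cancels in $S_j$. Hence $\mu_j^2\le s_j^2\le\mu_j^2+C/n$, and
\[
1\le a_js_j/\sigma_j\le1+C/n .
\]
By Theorem \ref{thm:one}(ii) and (iii),
\[
|\phi_j-F_{\sigma_j}(d_j)|\le C(1+d_j)\Big(\frac{\ln L}L+\frac1n\Big)\qquad\text{for }j\notin I .
\]
For $j\in I$ we have $\phi_j=0$, and concavity gives
\[
F_{\sigma_j}(d_j)\le(1+d_j/L)F_{\sigma_j}(L)\le C(1+d_j/L)\ln L .
\]
In the formula of Lemma \ref{lem:constr}, replacing $a_j$ by $k_j$ and adding the term $j=i$ changes the vector by at most $C(1+\bar d)/N$ in norm. The equilibrium of that lemma therefore satisfies
\[
\|G-u\|\le C(1+\bar d)\Big(\frac{\ln L}L+\frac1n+\frac{nL}N\Big)\le C(1+\bar d)\frac{\ln N}{N^{1/3}}.
\]

If all the $\nu_i$ vanish, take instead $I=\emptyset$ and $L=N$. Then $a_js_j/\sigma_j=a_j/k_j\le1+C/N$ and $r=0$, so the error is at most $C(1+\bar d)N^{-1}\ln N$. \qed

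\subsection*{Proof of Theorem \ref{thm:welfare}}

For $u=\xi\eta-d\in\mathcal L_N$ we have
\[
\bar u=\bar\eta\xi-\bar d\le\frac1N\sum_j\big(\kappa_jF_{\sigma_j}(d_j)-(1+\kappa_j)d_j\big),
\]
with equality when $\xi=\Xi(d)$. By \eqref{eq:Gamma}, the averages of the elements of $\mathcal L_N$ fill the half-line with right endpoint $\frac1N\sum_j\Gamma(\kappa_j,\sigma_j)\in(0,C]$.

Gain vectors and elements of $\mathcal L_N$ all satisfy $u_i\le\eta_i$, and hence $\|u\|\le2\bar\eta-\bar u$. So their norm is controlled by their average. The upper bound follows from Theorem \ref{thm:main}(a), applied to the equilibria with $\bar G\ge0$. The lower bound and the last assertion then follow from Theorem \ref{thm:main}(b). \qed

\subsection*{Proof of Theorem \ref{thm:rates}}

Write $F=F_\sigma$.

(i) The coefficients are smooth on $(0,\infty)$. So, from any initial value, there is a unique solution up to the exit time from this interval. Differentiating \eqref{eq:hjb} gives
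\[
(d-\ell(z_\sigma(d)))F''(d)+\tfrac12\sigma^2z_\sigma(d)^2F'''(d)=0 .
\]
Hence $y=F'(D^*)$ is a positive local martingale, while $e^{-t}D^*$ is a positive local supermartingale. Both have a.s.\ bounded paths. Since $F'(0+)=\infty$, the process $D^*$ neither reaches $0$ nor explodes.

The process $y$ converges a.s.\ and has finite total quadratic variation. Its volatility $\sigma z_\sigma(D^*)|F''(D^*)|$ is a continuous positive function of $y\in(0,\infty)$, so the limit must be $0$. By \eqref{eq:ode}, $\ln(1+z_\sigma(D^*))\ge f_\sigma(y)\to\infty$. Thus $\alpha^*\to0$. The bound $\alpha^*<1/k$ holds because $z_\sigma>0$.

(ii) We use the notation of the proof of Theorem \ref{thm:main}(a). Since $\bar G$ converges and $\xi\le1$, the average $\bar d$ is bounded. By \eqref{eq:dec}, \eqref{eq:split} and \eqref{eq:omega}, the numbers
\begin{multline*}
q_i=\big[\Gamma-\kappa F(d_i)+(1+\kappa)d_i\big]
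+\kappa\Big[F(d_i)-\E\int_0^\infty e^{-t}\ln(1+\tilde z_i)\,dt\Big]\\
+\E\int_0^\infty e^{-t}\ln(1+\omega_i)\,dt
\end{multline*}
have an average that tends to $0$. Each of the three terms is nonnegative. By Markov's inequality, it is enough to prove the convergence along an arbitrary sequence of indices $i=i_N$ with $q_i\to0$.

Along such a sequence, $d_i\to d^*$ by strict concavity, and $\omega_i\to0$ in measure for $e^{-t}dt\otimes\PP^{\alpha^N}$. Put $D^N=D_i+e^t/N$. Inequality \eqref{eq:ver} for the account $(D_i,\tilde z_i)$, with $\varepsilon=1/N$, gives $\E\int_0^\infty e^{-t}\Delta\,dt\to0$.

Fix $L>1$. The maximizer in \eqref{eq:hjb} is unique and nondegenerate, and the maximized function decreases quadratically at infinity. So there is $c_L>0$ such that, while $D^N\in[1/L,L]$, formula \eqref{eq:Delta} gives
\[
\Delta\ge c_L\Big(|\tilde z_i-z_\sigma(D^N)|^2+(\lambda-\ell(\tilde z_i))+(v-\sigma^2\tilde z_i^2)\Big).
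\]
Let $\tau_L$ be the exit time of $D^N$ from $(1/L,L)$. It follows that, for every $t$,
\begin{equation}\label{eq:char}
\E\int_0^{t\wedge\tau_L}\Big(|\tilde z_i-z_\sigma(D^N)|+|\lambda-\ell(z_\sigma(D^N))|+|v-\sigma^2z_\sigma(D^N)^2|\Big)ds\to0 .
\end{equation}

We now use the following case of \cite[Theorem 7.4.1]{EK}. Consider a well-posed martingale problem on $\R$ with continuous drift and variance coefficients, and a sequence of continuous semimartingales with convergent initial values. Suppose that their drifts and quadratic variations differ from the time integrals of these coefficients by terms that tend to $0$ in probability, uniformly up to any fixed time and the exit from any bounded interval. Then the sequence converges in law to the solution of the martingale problem.

By (i) and \eqref{eq:char}, this applies to $\ln D^N$. So $\ln D^N$ converges in law to $\ln D^*$, locally uniformly in time. Tightness and \eqref{eq:char} then show that $\tilde z_i-z_\sigma(D^N)\to0$ in measure. Since $z_\sigma$ is continuous and positive, the set $\{\tilde z_i=0\}$ has vanishing measure. Outside this set, $z_i=\tilde z_i+\omega_i$. Therefore $z_i-z_\sigma(D^N)\to0$ in measure, and the claim follows from $\alpha_i=1/(k(1+z_i))$. \qed

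\begin{thebibliography}{99}

\bibitem{Abreu} D. Abreu. Extremal equilibria of oligopolistic supergames. \emph{J. Econom. Theory} 39, 1986.

\bibitem{APS} D. Abreu, D. Pearce and E. Stacchetti. Toward a theory of discounted repeated games with imperfect monitoring. \emph{Econometrica} 58, 1990.

\bibitem{AS} N. Al-Najjar and R. Smorodinsky. Pivotal players and the characterization of influence. \emph{J. Econom. Theory} 92, 2000.

\bibitem{AL} A. Atkeson and R. E. Lucas. On efficient distribution with private information. \emph{Rev. Econom. Stud.} 59, 1992.

\bibitem{AGGL} E. Augeraud, D. Ghilli, F. Gozzi and M. Leocata. Optimal policies for environmental assets under spatial heterogeneity and global awareness. arXiv preprint, October 2025.

\bibitem{BF} B. Bernard and C. Frei. The folk theorem with imperfect public information in continuous time. \emph{Theor. Econ.} 11, 2016.

\bibitem{CDLL} P. Cardaliaguet, F. Delarue, J.-M. Lasry and P.-L. Lions. \emph{The Master Equation and the Convergence Problem in Mean Field Games}. Princeton University Press, 2019.

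\bibitem{CR} P. Cardaliaguet and C. Rainer. An example of multiple mean field limits in ergodic differential games. \emph{NoDEA} 27, 2020. arXiv:1907.09785.

\bibitem{CD} R. Carmona and F. Delarue. \emph{Probabilistic Theory of Mean Field Games with Applications I, II}. Springer, 2018.

\bibitem{DR} P. K. Dutta and R. Radner. Self-enforcing climate-change treaties. \emph{Proc. Natl. Acad. Sci. USA} 101, 2004.

\bibitem{EK} S. N. Ethier and T. G. Kurtz. \emph{Markov Processes: Characterization and Convergence}. Wiley, 1986.

\bibitem{FLM} D. Fudenberg, D. Levine and E. Maskin. The folk theorem with imperfect public information. \emph{Econometrica} 62, 1994.

\bibitem{FLP} D. Fudenberg, D. Levine and W. Pesendorfer. When are nonanonymous players negligible? \emph{J. Econom. Theory} 79, 1998.

\bibitem{GK} S. Goldl\"ucke and S. Kranz. Infinitely repeated games with public monitoring and monetary transfers. \emph{J. Econom. Theory} 147, 2012.

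\bibitem{Hartman} P. Hartman. \emph{Ordinary Differential Equations}. Wiley, 1964.

\bibitem{JS} J. Jacod and A. N. Shiryaev. \emph{Limit Theorems for Stochastic Processes}, 2nd edition. Springer, 2003.

\bibitem{Lacker} D. Lacker. On the convergence of closed-loop Nash equilibria to the mean field game limit. \emph{Ann. Appl. Probab.} 30, 2020. arXiv:1808.02745.

\bibitem{LL} D. Lacker and L. Le Flem. Closed-loop convergence for mean field games with common noise. \emph{Ann. Appl. Probab.} 33, 2023.

\bibitem{LS} R. S. Liptser and A. N. Shiryaev. \emph{Statistics of Random Processes I}, 2nd edition. Springer, 2001.

\bibitem{Dep} G. Salizzoni, D. Mergoni Cecchelli, E. Plumb, M. Kamgarpour and G. Ashkenazi-Golan. Refundable deposits: how to restore cooperation in finitely repeated games. arXiv:2608.27536, 2026.

\bibitem{San07} Y. Sannikov. Games with imperfectly observable actions in continuous time. \emph{Econometrica} 75, 2007.

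\bibitem{San08} Y. Sannikov. A continuous-time version of the principal-agent problem. \emph{Rev. Econom. Stud.} 75, 2008.

\bibitem{SW} T. Sugaya and A. Wolitzky. Repeated games with many players. Manuscript, version of April 2026.

\bibitem{TZ} L. Tangpi and K. Zhang. The convergence problem for ergodic mean field games. arXiv:2612.23040, 2026.

\bibitem{TW} J. Thomas and T. Worrall. Income fluctuation and asymmetric information: an example of a repeated principal-agent problem. \emph{J. Econom. Theory} 51, 1990.

\end{thebibliography}

\end{document}
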